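# Fewer hidden units are needed when hidden variables have more diverse effects

Claude

*Autonomous unpublished manuscript*

**Abstract** In the model of Bshouty and Long, a class label generates $k$ conditionally independent hidden variables, each of which has an effect of size at least $\beta$ on at least $m$ observed variables. Let $N=k/(m\beta^2)$ and let opt be the Bayes error. A linear classifier is nearly optimal when $N$ is small. We study the case $N\to\infty$, assuming that $\ln(N/\mathrm{opt})$ is both $N^{o(1)}$ and $o(m\beta^2)$. For every such source, a two-layer threshold network with $(\frac12+o(1))N\ln(N/\mathrm{opt})$ hidden units has error $\mathrm{opt}+o(\mathrm{opt})$. If $\beta\le1/4$ and $m\ge N^{11}$, this is the best possible worst-case bound, including the constant, even with arbitrary weights and arbitrary computation above the first layer. For $\beta\le1/4$ and any $m$, threshold and ReLU networks of any depth need $\Omega(N/\log m)$ units in the worst case.

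**Keywords** Learning theory · Bayes-optimal · Hidden variables · Threshold networks · Lower bounds

## 1 Introduction

The evidence for a class often arrives through intermediate causes. A disease disturbs a few out of many pathways, and each disturbed pathway shifts many measurements. A natural network for such data has one hidden unit for each possible cause. It is less clear how many of these units are needed.

Bshouty and Long (2012) analyzed the two extremes. Suppose that each of $k$ hidden variables $\beta$-affects $m$ observed variables, and let opt be the Bayes error. They proved that a linear classifier has error $\mathrm{opt}+o(\mathrm{opt})$ once $m\beta^2=\omega(k\log^2(k/\mathrm{opt})\log(1/\mathrm{opt}))$. For symmetric sources, they also wrote the Bayes classifier as a two-layer network with $k$ hidden units, and showed that it can be nonlinear when $k=m=3$. Their positive result requires each cause to have more effects than there are causes.

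We determine what happens when the ratio
$$N=\frac{k}{m\beta^2}$$
is large. Assume that $\ln(N/\mathrm{opt})$ is $N^{o(1)}$ and $o(m\beta^2)$. Then
$$\left(\tfrac12+o(1)\right)N\ln\frac{N}{\mathrm{opt}}$$
threshold units in one hidden layer suffice for error $\mathrm{opt}+o(\mathrm{opt})$ (Theorem 1).

For $\beta\le1/4$ and $m\ge N^{11}$, we give a source on which any fixed fraction of this width, less than one, multiplies the error by $1+\Omega(\log(1/\mathrm{opt}))$ (Theorem 2). For instance, if $\beta=1/4$, $m=\lceil k^{0.95}\rceil$ and $\mathrm{opt}=\Theta(1/k)$, the worst-case width is $(8.4+o(1))k^{0.05}\ln k$. A second lower bound loses logarithmic factors, but holds for every $m$ and covers deep ReLU networks (Theorem 3). So the factor $k$ in the condition of Bshouty and Long can be reduced only by adding hidden units in nearly the same proportion.

The upper bound rests on pooling. Since the Bayes error is not too small, most hidden variables with noticeable weight rarely leave their usual value. One unit can therefore watch a whole group of them. The noise grows with the group, and keeping false alarms rarer than opt limits a group to about $2m\beta^2/\ln(N/\mathrm{opt})$ members. For the matching lower bound, we show that threshold units reveal little more than a projection of Gaussian data, and that no projection does substantially better than pooling.

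## 2 Definitions

### 2.1 The source

In a *hidden variable model*, a label $Y\in\{-1,1\}$ is drawn first. Hidden variables $H_1,\dots,H_k\in\{0,1\}$ are then drawn independently given $Y$. Finally, observed variables $X_{ij}\in\{-1,1\}$ are drawn independently given $(Y,\mathbf H)$, with the law of $X_{ij}$ depending only on its parent $H_i$. We call $H_i$ *active* if $H_i=1$.

**Definition 1** ($\beta$-effect) $H_i$ *$\beta$-affects* $X_{ij}$ if
$$|\Pr(X_{ij}=1\mid H_i=1)-\Pr(X_{ij}=1\mid H_i=0)|\ge\beta .$$

Bshouty and Long use a strict inequality, which amounts to an arbitrarily small change in $\beta$.

Throughout, each hidden variable $\beta$-affects at least $m$ of its children, and $\mathrm{opt}>0$ is the least error of any classifier based on $\mathbf X$. We write
$$s=m\beta^2,\qquad N=k/s,\qquad \ell=\ln(N/\mathrm{opt}).$$
Asymptotic statements concern sequences of sources with
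$$N\to\infty,\qquad \ell=N^{o(1)},\qquad s=\omega(\ell). \tag{1}$$
The last condition says that $N\ell=o(k)$. An event is *negligible* if its probability is $o(\mathrm{opt})$. Under (1), both $e^{-\ell}$ and $ke^{-s/2}=Nse^{-s/2}$ are $o(\mathrm{opt})$.

### 2.2 Networks

A *threshold unit* is a function $1[\mathbf v\cdot\mathbf x\ge b]$ with arbitrary real parameters. A *two-layer threshold network* outputs the sign of an affine combination of threshold units, called its hidden units. We take $\operatorname{sign}(0)=1$. A *linear decision tree* is a binary decision tree that queries a threshold unit at each internal node.

### 2.3 Probability tools

**Lemma 1** *Let $U$ be the sum of finitely many independent real random variables $U_t$.*

(a) (Bernstein; see Boucheron et al. 2013) *If $|U_t|\le b$ and $\sum_t\mathbf E U_t^2\le v$, then for $x>0$,*
$$\Pr(|U-\mathbf EU|\ge x)\le2\exp\left(-\frac{x^2}{2v+4bx/3}\right).$$

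(b) (Chernoff) *If $U_t\in\{0,1\}$, then $\Pr(U\ge x)\le(e\,\mathbf EU/x)^x$ for $x>0$.*

(c) (Esseen 1968) *Let $U_t'$ be an independent copy of $U_t$. The probability that $U$ lies in any given interval of length one is at most an absolute constant times*
$$\Big(\sum_t\mathbf E\min\{1,(U_t-U_t')^2\}\Big)^{-1/2}.$$

Like Bshouty and Long, we estimate each hidden variable linearly. Summing over $m$ children that $H_i$ $\beta$-affects, put
$$\hat H_i=\frac1m\sum_j\frac{X_{ij}-\mathbf E(X_{ij}\mid H_i=0)}{\mathbf E(X_{ij}\mid H_i=1)-\mathbf E(X_{ij}\mid H_i=0)} .$$
Its conditional mean is $H_i$, and each child's contribution lies in an interval of length at most $1/(m\beta)$. Hoeffding's inequality gives, for $\mathbf c\ne\mathbf 0$ and $x>0$,
$$\Pr\Big(\sum_ic_i(\hat H_i-H_i)\ge x\ \Big|\ \mathbf H,Y\Big)\le\exp\left(-\frac{2sx^2}{\|\mathbf c\|^2}\right). \tag{2}$$
In particular, $1[\hat H_i\ge1/2]=H_i$ for all $i$, except with probability $ke^{-s/2}$.

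## 3 Approximation by a narrow network

**Theorem 1** *For hidden variable models satisfying (1), there is a two-layer threshold network with at most*
$$\left(\tfrac12+o(1)\right)N\ln(N/\mathrm{opt})$$
*hidden units whose error is at most $\mathrm{opt}+o(\mathrm{opt})$.*

We first choose a linear score in the hidden variables for the network to imitate. Let
$$p_i=\Pr(H_i=1\mid Y=1),\qquad q_i=\Pr(H_i=1\mid Y=-1),\qquad \pi_i=\max\{p_i,q_i\}.$$
By exchanging the two values of $H_i$ if necessary, we assume $p_i+q_i\le1$.

**Lemma 2** *After discarding some hidden variables and their children, there is a score $Z=w_0+\sum_iw_iH_i$ with the following properties.*

(a) *$|w_i|\le4\ell$, $|p_i-q_i|\le\pi_i|w_i|$, and $\sum_i\pi_i\min\{w_i^2,1\}=O(\ell)$.*

(b) *Consider the hidden variables with $|w_i|\le1$, together with their children. Their two class-conditional joint laws have total variation distance at most $1-e^{-O(\ell)}$.*

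(c) *Let $F$ and $\xi$ be functions of $(\mathbf H,\mathbf X)$, and let $\epsilon=o(1)$. Suppose that $\mathbf E(e^{|\xi|}\mid\mathbf H)\le1+\epsilon$, and that $|F-Z|\le|\xi|+\epsilon$ outside a negligible event. Then $\operatorname{sign}(F)$ has error at most $\mathrm{opt}+o(\mathrm{opt})$.*

*Proof* Discard any constant hidden variables. Write $P_i^y(h)=\Pr(H_i=h\mid Y=y)$ and
$$\delta_i=\sum_h\Big(\sqrt{P_i^{1}(h)}-\sqrt{P_i^{-1}(h)}\Big)^2\in[0,2].$$
If $\sum_i\delta_i>2\ell$, retain a subset whose sum lies in $[2\ell,2\ell+2]$. Since $\min\{a,b\}\le\sqrt{ab}$, the best classifier using these hidden variables has error at most $\prod_i(1-\delta_i/2)\le e^{-\ell}\le\mathrm{opt}$. Otherwise retain all of them. In both cases $\sum_i\delta_i\le2\ell+2$, and the Bayes error based on the retained hidden variables is at most opt.

The log-odds of $Y$ given these variables is $Z^*=z_0+\sum_iz_i(H_i)$. Here $z_0$ is the prior log-odds, and $z_i(h)=\ln(P_i^1(h)/P_i^{-1}(h))$ may be infinite. Let $\bar z_i$ be $z_i$ clipped to $[-2\ell,2\ell]$, and set
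$$Z=z_0+\sum_i\bar z_i(H_i),\qquad w_i=\bar z_i(1)-\bar z_i(0).$$
We will use
$$\delta_i=\sum_h\max_yP_i^y(h)\big(1-e^{-|z_i(h)|/2}\big)^2\ge\frac19\sum_h\max_yP_i^y(h)\min\{z_i(h)^2,1\}. \tag{3}$$

(a) Clipping gives $|w_i|\le4\ell$. The numbers $z_i(0)$ and $z_i(1)$ have opposite signs or both vanish, so
$$|p_i-q_i|=\pi_i(1-e^{-|z_i(1)|})\le\pi_i|w_i|.$$
Since $p_i+q_i\le1$, we have $\pi_i\le\max_yP_i^y(h)$ for both $h$. Hence (3) gives $\pi_i\min\{w_i^2,1\}\le18\delta_i$.

(b) If $|w_i|\le1$, then $|z_i(h)|\le1$ for both $h$. Thus $1-\delta_i/2\ge e^{-1/2}>1/2$, which implies $1-\delta_i/2\ge e^{-\delta_i}$. The two joint laws $P,Q$ therefore satisfy $\sum\sqrt{PQ}\ge e^{-2\ell-2}$, since including the children does not change this sum. By Cauchy–Schwarz, $\sum\min\{P,Q\}\ge\frac12(\sum\sqrt{PQ})^2$.

(c) It suffices to count errors on the event $|F-Z|\le|\xi|+\epsilon$.

Suppose first that no $z_i(H_i)$ is clipped, so that $Z=Z^*$. If $F$ and $Z$ have different signs, then $|Z|\le|\xi|+\epsilon$. Whether or not the signs differ, the conditional probability of error given $(\mathbf H,\mathbf X)$ is thus at most
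$$\frac{e^{|\xi|+\epsilon}}{1+e^{|Z^*|}}.$$
This has expectation at most $e^\epsilon(1+\epsilon)\,\mathrm{opt}$.

It remains to handle clipping. By (3), $\Pr(Yz_i(H_i)<-2\ell)\le9\delta_ie^{-2\ell}$. Also by (3),
$$\mathbf E\big(e^{-y\bar z_j(H_j)}\mid Y=y\big)\le1+9\delta_je^{-2\ell}.$$
An error implies $YZ\le|\xi|+\epsilon$. Use Markov's inequality, conditional independence and $\mathbf Ee^{-Yz_0}=1$. They show that the probability of an error with $Yz_i(H_i)>2\ell$ is at most
$$\mathbf E\big(1[Yz_i(H_i)>2\ell]\,e^{|\xi|+\epsilon-YZ}\big)\le O(\delta_ie^{-2\ell})\prod_{j\ne i}(1+9\delta_je^{-2\ell})=O(\delta_ie^{-2\ell}).$$
Summing over $i$, clipping contributes $O(\ell e^{-2\ell})=o(\mathrm{opt})$. □

The network will make many small mistakes, whose total need not be small. The next lemma lets us absorb that total into the output bias.

**Lemma 3** *Let $E_1,E_2,\dots$ be functions of disjoint sets of hidden variables with $|w_i|\le1$, and of their children. Suppose that $|E_t|\le\ell^{-3}$, and that $\sum_t\mathbf E(E_t^2\mid Y=y)\le\ell^{-4}$ for both $y$. Then, outside a negligible event, $\sum_tE_t$ is within $3\ell^{-1/2}$ of a constant.*

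*Proof* Let $c_y$ be the mean of the sum given $Y=y$. By Lemma 1(a), given $Y=y$, the sum is within $\ell^{-1/2}$ of $c_y$ except with probability $e^{-\Omega(\ell^{5/2})}$. If $|c_1-c_{-1}|>2\ell^{-1/2}$, the sum would distinguish the classes with that failure probability, contradicting Lemma 2(b). □

*Proof of Theorem 1* Divide the retained variables into four types. The last column follows from Lemma 2(a).

| Type | Magnitude of $w_i$ | Sum of $\pi_i$ |
|---|---|---|
| tiny | $[0,\ \ell^{-1/8}N^{-1/2}]$ | not needed |
| small | $(\ell^{-1/8}N^{-1/2},\ \ell^{7}N^{-1/2}]$ | $O(N\ell^{5/4})$ |
| medium | $(\ell^{7}N^{-1/2},\ \ell^{-5}]$ | $O(N\ell^{-13})$ |
| large | $(\ell^{-5},\ 4\ell]$ | $O(\ell^{11})$ |

By (1), every fixed power of $\ell$ is $o(N)$. By Lemma 1(b), outside a negligible event,
$$\text{at most }\ell^{12}\text{ large variables are active.} \tag{4}$$

*Tiny variables.* Let $\xi=\sum_{i\text{ tiny}}w_i(\hat H_i-H_i)$. The squared weights here sum to at most $s\ell^{-1/4}$, so (2) gives
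$$\Pr(|\xi|\ge x\mid\mathbf H)\le2\exp(-2x^2\ell^{1/4}).$$
Hence $\mathbf E(e^{|\xi|}\mid\mathbf H)=1+o(1)$, and the event $|\xi|>\ell$ is negligible.

Apply Lemma 3 to the terms $\ell^{-3}w_iH_i$. It follows that, outside a negligible event, $\sum_{i\text{ tiny}}w_i\hat H_i$ lies in a fixed interval of length $O(\ell^{5/2})$. This sum is affine in $\mathbf X$. On that interval, a staircase of $O(\ell^3)$ threshold units reproduces it to within $\ell^{-1/2}$.

*Rounding and grouping.* Round each remaining weight toward zero to a number $\tilde w_i$ whose magnitude is an integer power of $1+\ell^{-14}$. There are $O(\ell^{15})$ possible values. For the small and medium variables, Lemma 3 shows that $\sum(w_i-\tilde w_i)H_i$ is within $o(1)$ of a constant, outside a negligible event. For the large variables, (4) bounds the magnitude of this sum by $4/\ell$.

A *group* $G$ is a set of variables with the same type and the same rounded weight $\tilde w_G$. Put
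$$C_G=\sum_{i\in G}H_i,\qquad \hat C_G=\sum_{i\in G}\hat H_i,\qquad \mu_G=\sum_{i\in G}\pi_i .$$
Any collection of variables with $\pi_i\le\rho$ can be packed into at most
$$\frac kg+\frac2\rho\sum_i\pi_i+O(\ell^{15}) \tag{5}$$
groups with $|G|\le g$ and $\mu_G\le\rho$. To do so, fill groups in order within each type and weight, closing a group when the next variable would violate a limit. We always take $\rho\le\ell$ and use $O(N\ell)$ groups. So, by Lemma 1(b), the event that some $C_G$ exceeds $\ell^2$ is negligible.

*Small variables.* Take $g=\lfloor s\ell^{-1/4}\rfloor$ and $\rho=\ell$, obtaining $O(N\ell^{1/4})$ groups. Consider the window of nonnegative integers within $\ell^{3/5}$ of $\sum_{i\in G}q_i$. Let $T_G$ be its element nearest to $\hat C_G$, with ties broken upward. This is a staircase of $O(\ell^{3/5})$ units, so the small groups use $O(N\ell^{17/20})$ units in all.

By (2), $\Pr(|\hat C_G-C_G|\ge1/2\mid Y)\le2e^{-\ell^{1/4}/2}$. The two class-conditional means of $C_G$ differ by at most $\ell^8N^{-1/2}\le1$, by Lemma 2(a). Lemma 1(a) then shows that $C_G$ leaves the window with conditional probability $e^{-\Omega(\ell^{1/5})}$. Thus $\Pr(T_G\ne C_G\mid Y)\le e^{-\Omega(\ell^{1/5})}$.

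The terms $E_G=\tilde w_G(T_G-\min\{C_G,\ell^2\})$ have magnitude at most $\ell^9N^{-1/2}$. Their conditional second moments sum to at most
$$O(N\ell^{1/4})\cdot\frac{\ell^{18}}N\cdot e^{-\Omega(\ell^{1/5})}\le\ell^{-4}.$$
So Lemma 3 applies to them.

*Medium and large variables.* Only $O(N)$ of these have $\pi_i>\ell^{-13}$. Each of those gets its own unit $1[\hat H_i\ge1/2]$, and all these units are correct outside a negligible event. Pack the others using
$$\rho=\ell^{-13},\qquad g=\left\lfloor\frac{2s(1-\gamma)^2}{(1+\gamma)\ell}\right\rfloor,\qquad\text{where }\gamma=\ell^{-1/4}.$$
By (1) and (5), there are at most $(\frac12+o(1))N\ell$ groups. Each gets the single unit $T_G=1[\hat C_G\ge1-\gamma]$.

By (2), a group with $C_G=0$ has $T_G=1$ with probability at most $e^{-(1+\gamma)\ell}$. The probability of any such false alarm is $O(\mathrm{opt}\cdot\ell e^{-\gamma\ell})$, which is negligible. We may therefore replace $T_G$ in the analysis by
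$$T'_G=T_G\,1[C_G\ge1].$$
Again by (2), a group with $C_G\ge1$ has $T_G=0$ with probability at most $e^{-\gamma^2\ell}=e^{-\sqrt\ell}$.

For a medium group, put $E_G=\tilde w_G(T'_G-\min\{C_G,\ell^2\})$, so that $|E_G|\le\ell^{-3}$. We have $c^2\le2c(c-1)$ for $c\ge2$, and $\mathbf E(C_G(C_G-1)\mid Y)\le\mu_G^2$. Therefore
$$\mathbf E(E_G^2\mid Y)\le\tilde w_G^2\,\mu_G\,(e^{-\sqrt\ell}+2\rho).$$
By Lemma 2(a) these bounds sum to $O(\ell^{-12})$, so Lemma 3 applies here as well.

*The output.* Let $F$ be the sum of the tiny staircase, the individual units weighted by $\tilde w_i$, all the terms $\tilde w_GT_G$, and a bias. Choose the bias to supply $w_0$ and to cancel the constants from the rounding and grouping errors. Let $F'$ use $T'_G$ in the medium and large groups. Let $F^*$ be obtained from $F'$ by using the true count $C_G$ in each large group.

We have shown that $F=F'$ and $|F^*-Z|\le|\xi|+o(1)$ outside a negligible event. By Lemma 2(c), $\operatorname{sign}(F^*)$ has error at most $\mathrm{opt}+o(\mathrm{opt})$.

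A mistake in a large group need not be small, and need not have negligible probability. We compare $F'$ and $F^*$ in distribution instead. Conditionally on either class,
$$\Pr(T'_G=1)\le\frac{\Pr(C_G=1)}{1-\rho},\qquad \Pr(T'_G=0)\le(1+2e^{-\sqrt\ell}\mu_G)\Pr(C_G=0).$$
The first inequality uses $\Pr(C_G=1)\ge(1-\rho)\mathbf EC_G$, and the second uses $\Pr(C_G=0)\ge1/2$.

Let $\mathbf t$ be a zero-one vector indexed by the large groups, with at most $\ell^{12}$ ones. Multiplying the inequalities gives
$$\Pr(\mathbf T'=\mathbf t\mid Y)\le(1-\rho)^{-\ell^{12}}\exp\big(O(\ell^{11}e^{-\sqrt\ell})\big)\Pr(\mathbf C=\mathbf t\mid Y).$$
The factor in front is $1+o(1)$. Given $Y$, the large groups are independent of the rest of the score. Together with (4), this yields
$$\Pr(\operatorname{sign}(F')\ne Y)\le(1+o(1))\Pr(\operatorname{sign}(F^*)\ne Y)+o(\mathrm{opt}).$$
Finally, the units outside the medium and large groups number $o(N\ell)$. □

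## 4 A matching lower bound

In the hard source, a positive example has a few active hidden variables in unknown places.

**Definition 2** (Rare-cause source) Fix $k$, $m$, $\beta\in(0,1/4]$ and $\lambda\ge1$. The label is uniform. If $Y=-1$, no hidden variable is active. If $Y=1$, each is active independently with probability $1-e^{-\lambda/k}$. Each $H_i$ has $m$ children, with
$$\Pr(X_{ij}=1\mid H_i)=\tfrac12+\beta H_i .$$

Equivalently, when $Y=1$ we draw a Poisson($\lambda$) number of independent uniform indices and activate them. The Bayes error based on $\mathbf H$ is $e^{-\lambda}/2$, so (2) gives
$$\tfrac12e^{-\lambda}\le\mathrm{opt}\le\tfrac12e^{-\lambda}+ke^{-s/2}.$$
Suppose that
$$N\to\infty,\qquad\lambda=N^{o(1)},\qquad s=\omega(\lambda+\ln N). \tag{6}$$
Then $\mathrm{opt}=(\frac12+o(1))e^{-\lambda}$, and (1) holds.

**Theorem 2** *Consider rare-cause sources satisfying (6), and fix $\theta\in(0,1)$. Let the classifier $f$ be any function of $R\le m^{1/10}$ threshold units whose weight vectors span a space of dimension*
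$$r\le\frac\theta2\,N\ln(N/\mathrm{opt}).$$
*Then*
$$\Pr(f(\mathbf X)\ne Y)\ge\big(1+(1-\theta-o(1))\lambda\big)\,\mathrm{opt}.$$
*In particular, if $m\ge N^{11}$, this holds for every function of at most $\frac\theta2N\ln(N/\mathrm{opt})$ threshold units.*

The last sentence follows because $(N\ell)^{10}\le N^{11}$ for large $N$.

Let $P_0$ be the uniform law of $\mathbf X$, and let $P_i$ be its law when only $H_i$ is active. Put
$$\alpha_0=P_0(f=1),\qquad \alpha_1=\frac1k\sum_{i=1}^kP_i(f=1).$$

**Lemma 4** *If $\alpha_1\le\alpha_0+\Delta$, then $f$ has error at least $\frac12e^{-\lambda}(1+\lambda(1-\Delta))$.*

*Proof* Count the negative examples, and the positive examples with zero or one index drawn. Twice the error is at least
$$\alpha_0+e^{-\lambda}(1-\alpha_0)+\lambda e^{-\lambda}(1-\alpha_0-\Delta).$$
The coefficient of $\alpha_0$ is $1-(1+\lambda)e^{-\lambda}\ge0$. □

Dimension alone cannot give a lower bound, because one real linear function can encode an entire Boolean input. The next lemma shows that a moderate number of threshold units cannot exploit such an encoding. Its upper estimate is multiplicative because $\alpha_0$ may be as small as opt.

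**Lemma 5** *There are a set $\mathcal S$ of $O(R^{10}\ell^{13})$ coordinates and a $[0,1]$-valued function $\Psi$ with the following properties.*

(a) *$\Psi$ accepts real values in the coordinates outside $\mathcal S$, and depends on them only through an orthogonal projection $\Pi$ of rank at most $r$.*

(b) *Let $\mathbf X$ have any of the laws $P_0,\dots,P_k$. Form $\tilde{\mathbf X}$ by replacing the coordinates outside $\mathcal S$ with independent Gaussians having the same means and variances. Then, uniformly over these laws,*
$$\Pr(f(\mathbf X)=1)-o(1)\le\mathbf E\Psi(\tilde{\mathbf X})\le(1+o(1))\Pr(f(\mathbf X)=1)+O(e^{-\ell}).$$

*Proof* We may assume $R\ge1$. Set
$$\tau=\sqrt{2(\ell+\ln R)},\qquad D=(R\tau\ell)^2,\qquad \eta=\frac1{RD\ell^2}.$$
Call a unit *sparse* if it has at most $D$ nonzero weights. Put the supports of all sparse units into $\mathcal S$.

Rescale each other unit so that its weights satisfy $\sum_c\min\{1,v_c^2\}=D$. Write the arguments of these units as $V\mathbf x-\mathbf b$, and let $V_c$ be the column of $V$ for coordinate $c$. Then $\sum_c\min\{1,\|V_c\|^2\}\le RD$. Add to $\mathcal S$ every $c$ with $\|V_c\|>\eta$. We obtain
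$$|\mathcal S|\le RD(1+\eta^{-2})=O(R^9\tau^6\ell^{10})=O(R^{10}\ell^{13})$$
and
$$\sum_{c\notin\mathcal S}\|V_c\|^3\le\eta RD=\ell^{-2}. \tag{7}$$

Let $\boldsymbol\zeta$ be a standard Gaussian vector. Define $\Psi(\mathbf x)$ as the probability that both of the following hold:

- every entry of $V\mathbf x-\mathbf b+\boldsymbol\zeta$ has magnitude at least $\tau$;
- $f$ outputs $1$ when the nonsparse units are given these perturbed arguments and the sparse units are evaluated exactly.

Property (a) holds with $\Pi$ the projection onto the row space of $V$ restricted to the coordinates outside $\mathcal S$.

Except with probability $2e^{-\ell}$, every entry of $\boldsymbol\zeta$ has magnitude less than $\tau$. So for Boolean $\mathbf x$ we have $\Psi(\mathbf x)\le1[f(\mathbf x)=1]+2e^{-\ell}$. If every entry of $V\mathbf x-\mathbf b$ has magnitude at least $2\tau$, we also have $\Psi(\mathbf x)\ge1[f(\mathbf x)=1]-2e^{-\ell}$.

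Two independent copies of any coordinate differ with probability at least $3/8$. By Lemma 1(c), the magnitude condition therefore fails with probability $O(R\tau/\sqrt D)=o(1)$. Thus
$$\Pr(f(\mathbf X)=1)-o(1)\le\mathbf E\Psi(\mathbf X)\le\Pr(f(\mathbf X)=1)+2e^{-\ell}. \tag{8}$$

Now fix the coordinates in $\mathcal S$. As a function of $\mathbf y=\sum_{c\notin\mathcal S}x_cV_c$, $\Psi$ has the form $\psi(\mathbf y)=\mathbf E\phi(\mathbf y+\boldsymbol\zeta)$ with $0\le\phi\le1$. For a unit vector $\mathbf u$,
$$\partial_{\mathbf u}^n\psi(\mathbf y)=\mathbf E\big(\phi(\mathbf y+\boldsymbol\zeta)\,\mathrm{He}_n(\mathbf u\cdot\boldsymbol\zeta)\big),$$
where $\mathrm{He}_1(x)=x$ and $\mathrm{He}_3(x)=x^3-3x$. Put $\chi=\psi+e^{-\ell}$. Splitting the expectation at $|\mathbf u\cdot\boldsymbol\zeta|=2\sqrt\ell$ shows that
$$|\partial_{\mathbf u}^n\chi|\le O(\ell^{n/2})\,\chi\qquad(n=1,3).$$
In particular, $\ln\chi$ is $O(\sqrt\ell)$-Lipschitz. Since $\eta\sqrt\ell=o(1)$, for $c\notin\mathcal S$ and all real $x$ we have
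$$e^{-|x|}\chi(\mathbf y)\le\chi(\mathbf y+xV_c)\le e^{|x|}\chi(\mathbf y).$$

Expand $\chi(\mathbf y+xV_c)$ to second order in $x$. The polynomial part has the same expectation for $x=X_c$ and for $x=\tilde X_c$. In both cases the expected remainder is $O(\ell^{3/2}\|V_c\|^3)\chi(\mathbf y)$, while the whole expectation is $\Omega(\chi(\mathbf y))$. Replacing $X_c$ by $\tilde X_c$ thus multiplies $\mathbf E\chi$ by $1+O(\ell^{3/2}\|V_c\|^3)$.

Make these replacements one at a time, and then average over the coordinates in $\mathcal S$. By (7),
$$\mathbf E\Psi(\tilde{\mathbf X})+e^{-\ell}=(1+O(\ell^{-1/2}))\big(\mathbf E\Psi(\mathbf X)+e^{-\ell}\big).$$
With (8), this proves (b). □

Next we bound what a Gaussian observation of dimension $r$ can detect.

**Lemma 6** *Let $\mathbf g$ be a standard Gaussian vector of dimension at most $r\le\theta N\ell/2$. Let $\mathbf a_1,\dots,\mathbf a_k$ satisfy $\sum_i\mathbf a_i\mathbf a_i^{\top}\preceq4sI$. If $0\le\Phi\le1$ and $\mathbf E\Phi(\mathbf g)=O(\ell\cdot\mathrm{opt})$, then*
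$$\frac1k\sum_i\mathbf E\Phi(\mathbf g+\mathbf a_i)\le\theta+\mathbf E\Phi(\mathbf g)+o(1).$$

*Proof* Taking the trace and the squared Frobenius norm of $\sum_i\mathbf a_i\mathbf a_i^\top$ gives
$$\frac1k\sum_i\|\mathbf a_i\|^2\le\frac{4r}N\le2\theta\ell,\qquad \nu:=\frac1{k^2}\sum_{i,j}(\mathbf a_i\cdot\mathbf a_j)^2\le\frac{16r}{N^2}\le\frac{8\ell}N .$$
Let $\gamma=\ell^{-1/4}$, let $J=\{i:\|\mathbf a_i\|^2\le2(1-\gamma)\ell\}$, and let $\kappa=|J|/k$. By Markov's inequality, $1-\kappa\le\theta+o(1)$.

The likelihood ratio for the shift $\mathbf a_i$ is $L_i=\exp(\mathbf a_i\cdot\mathbf g-\|\mathbf a_i\|^2/2)$. Put
$$B=e^{(1-\gamma/2)\ell},\qquad L=\frac1k\sum_{i\in J}L_i\,1[L_i\le B].$$
For $i\in J$, under the shifted law, $\ln L_i$ has mean at most $(1-\gamma)\ell$ and variance at most $2\ell$. By Chebyshev's inequality it exceeds $\ln B$ with probability at most $8/\sqrt\ell$. Consequently $\mathbf EL=\kappa-o(1)$, and
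$$\frac1k\sum_i\mathbf E\Phi(\mathbf g+\mathbf a_i)\le\theta+o(1)+\mathbf E(\Phi(\mathbf g)L). \tag{9}$$

The expected product of the truncated ratios for $i$ and $j$ is at most $\min\{e^{\mathbf a_i\cdot\mathbf a_j},B\}$. Since $\min\{e^x,B\}\le1+2|x|+Bx^2$, we get $\mathbf EL^2\le\kappa^2+2\sqrt\nu+B\nu$. Hence
$$\operatorname{Var}L\le o(1)+\frac{8\ell e^{-\gamma\ell/2}}{\mathrm{opt}} .$$
Finally, Cauchy–Schwarz and the hypotheses on $\Phi$ give
$$\mathbf E(\Phi L)\le\mathbf E\Phi+\sqrt{\mathbf E\Phi\cdot\operatorname{Var}L}=\mathbf E\Phi+o(1).$$
Substituting into (9) completes the proof. □

*Proof of Theorem 2* The error is at least $\alpha_0/2$, so we may assume $\alpha_0\le2(1+\lambda)\mathrm{opt}=O(\ell\cdot\mathrm{opt})$.

Take $\mathcal S$, $\Psi$ and $\Pi$ from Lemma 5. Average $\Psi$ over uniform values of the coordinates in $\mathcal S$, and call the resulting function on the range of $\Pi$ by the name $\Phi$. Applying Lemma 5 to $P_0$ gives
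$$\mathbf E\Phi(\mathbf g)\le(1+o(1))\alpha_0+O(e^{-\ell}). \tag{10}$$

Let $\mathbf 1_i$ be the indicator vector of the children of $H_i$ outside $\mathcal S$. Under $P_i$, the projected Gaussian coordinates have mean $\mathbf a_i$ and covariance $\Pi-A_i$, where
$$\mathbf a_i=2\beta\,\Pi\mathbf 1_i,\qquad A_i=4\beta^2\,\Pi\operatorname{diag}(\mathbf 1_i)\Pi .$$
The vectors $\mathbf 1_i$ are orthogonal and have squared length at most $m$, so $\sum_i\mathbf a_i\mathbf a_i^\top\preceq4s\Pi$. Also $\sum_iA_i\preceq\Pi/4$.

Compare this law with the one in which the covariance is $\Pi$ and the coordinates in $\mathcal S$ are uniform. Each eigenvalue $x\le1/4$ of $A_i$ contributes $\frac12(-x-\ln(1-x))\le x$ to the relative entropy. Each child of $H_i$ in $\mathcal S$ contributes at most $4\beta^2$. Averaged over $i$, the relative entropy is at most
$$\frac r{4k}+\frac{4\beta^2|\mathcal S|}k=O\Big(\frac\ell s\Big)+O\Big(\frac{R^{10}\ell^{13}}{Nm}\Big)=o(1).$$
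Pinsker's inequality and Lemma 5 now give
$$\alpha_1\le\frac1k\sum_i\mathbf E\Phi(\mathbf g+\mathbf a_i)+o(1).$$
By Lemma 6 and (10), $\alpha_1\le\alpha_0+\theta+o(1)$. Apply Lemma 4, using $\frac12e^{-\lambda}=(1-o(1))\mathrm{opt}$ and $\lambda\ge1$. □

## 5 Deep networks also need many units

Consider a feed-forward network of any depth with $r$ hidden threshold or ReLU units and a thresholded output. It can be evaluated by a linear decision tree of depth $r+1$. Indeed, once the signs of the arguments of earlier units are known, the argument of the next unit is affine in the input. So the following bound applies to all such networks.

**Theorem 3** *For any rare-cause source, let $f$ be a linear decision tree of depth $d$, and put $\Delta=8\sqrt{d\ln(4m)/N}$. Then*
$$\Pr(f(\mathbf X)\ne Y)\ge\tfrac12\max\big\{1-\lambda\Delta,\ e^{-\lambda}(1+\lambda(1-\Delta))\big\}.$$
*In particular, under (6), error $\mathrm{opt}+o(\mathrm{opt})$ requires $d=\Omega(N/\log m)$.*

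View $\mathbf X$ as a $k\times m$ array. A *box* is a set $A_1\times\dots\times A_m$, where $A_j$ is a set of values for column $j$. The entropy of a partition of a box is measured in nats, under the uniform law on that box.

**Lemma 7** *Given a box $A$ and a threshold unit $T$, there is a partition of $A$ into boxes on which $T$ is constant, with entropy at most $2m\ln(4m)$.*

*Proof* We use induction on $|A|$. Sort each $A_j$ by its contribution to the argument of $T$. Cut it into consecutive runs of length $b_j=\lceil|A_j|/(4m)\rceil$, the last possibly shorter. This divides $A$ into at most $(4m)^m$ boxes. For $\mathbf x\in A$, let $\mathbf x^+$ and $\mathbf x^-$ be the top and bottom corners of its box.

Draw $\mathbf x$ uniformly. Obtain $\mathbf y$ by advancing each column with $b_j>1$ cyclically by $b_j$ places, so that $\mathbf y$ is uniform too. Such a column wraps around with probability $b_j/|A_j|\le1/(2m)$. If no column wraps around, then $\mathbf x^+\le\mathbf y^-$ in every column. Hence
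$$\mathbf ET(\mathbf x^+)\le\mathbf ET(\mathbf y^-)+\tfrac12=\mathbf ET(\mathbf x^-)+\tfrac12 .$$

The boxes on which $T$ is not constant therefore have total probability at most $1/2$. Each is smaller than $A$, so we can partition it by induction. The total entropy is at most $m\ln(4m)+\frac12\cdot2m\ln(4m)$. □

*Proof of Theorem 3* Apply Lemma 7 to the successive queries of the tree. This partitions the cube into boxes on which $f$ is constant, with entropy at most $2dm\ln(4m)$. In this proof expectations are under $P_0$. Let $A$ be the box containing $\mathbf X$, and let $M_{ij}=\mathbf E(X_{ij}\mid A)$.

For each fixed box, Jensen's inequality and $\cosh x\le e^{x^2/2}$ give
$$e^{\|M\|^2}\le\mathbf E(e^{M\cdot\mathbf X}\mid A)\le\frac{e^{\|M\|^2/2}}{P_0(A)}.$$
So $\mathbf E\|M\|^2$ is at most twice the entropy. With $v_i=4\beta^2\sum_j\mathbf EM_{ij}^2$, this says that
$$\sum_iv_i\le16sd\ln(4m). \tag{11}$$

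Within a box the columns are independent. Thus $\mathbf E(M_{ij}M_{ij'})=\mathbf E(X_{ij}X_{ij'})=0$ for $j\ne j'$. For the same reason, and because $2\beta\le1/2$,
$$\frac{P_i(A)}{P_0(A)}=\prod_j(1+2\beta M_{ij})\ge\exp\Big(2\beta\sum_jM_{ij}-4\beta^2\sum_jM_{ij}^2\Big).$$
The total variation distance between the laws of $A$ under $P_0$ and $P_i$ is therefore
$$\mathbf E\Big(1-\frac{P_i(A)}{P_0(A)}\Big)_+\le\min\{1,\sqrt{v_i}+v_i\}\le2\sqrt{v_i}.$$
By (11) and Cauchy–Schwarz,
$$\frac1k\sum_i|P_i(f=1)-P_0(f=1)|\le\Delta. \tag{12}$$
Lemma 4 now gives the second bound in the theorem.

For the first bound, activate the randomly drawn indices one at a time. Before each draw, fix the observed values in the rows that are already active. What remains is a tree of depth at most $d$ on at most $k$ uniform rows. The proof of (12) applies to it, with the sum restricted to those rows. A repeated index changes nothing.

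So each draw changes the probability that $f=1$ by at most $\Delta$ on average. The expected number of draws is $\lambda$, and hence
$$\Pr(f=1\mid Y=1)-\Pr(f=1\mid Y=-1)\le\lambda\Delta .$$
This is the first bound. □

## 6 Some related work

The model, the linear estimates of the hidden variables, and the comparison with their log-odds come from Bshouty and Long (2012). Lemma 2(c) refines their treatment of examples near the decision boundary. Garnier-Brun et al. (2026) study linear classification of data generated on deeper trees. We are not aware of earlier bounds relating network width to $m$ in this model. Pooling rare causes is the idea behind group testing (Dorfman 1943).

The closest precedent for Lemma 6 is the lower bound of Andoni et al. (2013) for linear sketches of frequency moments. They apply a second-moment argument to a projected Gaussian vector with a planted coordinate, and already obtain a logarithmic factor of the kind that appears here. Truncating likelihood ratios is standard in sparse detection (Ingster 1997). Separating a few heavy coordinates from a nearly Gaussian remainder is standard for halfspaces (Servedio 2007; Gopalan et al. 2010), and the coordinate replacement is Lindeberg's method. Theorem 2 adds the exact constant and the dependence on opt, for Boolean inputs and unrestricted weights. Theorem 1 shows that no source satisfying (1) needs asymptotically more units.

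The proof of Theorem 3 is a communication argument with one player per column. Simulating threshold gates by protocols goes back to Nisan (1993), and Vardi et al. (2021) use communication to bound the size of ReLU networks. Detecting one biased coordinate under communication limits was studied by Shamir (2014) and Braverman et al. (2016), and the step from (11) to (12) is a bound of their type.

## 7 Conclusion

Under (1), with $\beta\le1/4$ and $m\ge N^{11}$, the worst-case number of first-layer threshold units needed for error $\mathrm{opt}+o(\mathrm{opt})$ is asymptotic to $\frac12N\ln(N/\mathrm{opt})$. In this range, the number of hidden variables matters only through its ratio to $m\beta^2$.

The condition $m\ge N^{11}$ comes from the Gaussian replacement, and we have not optimized the exponent. For smaller $m$, Theorems 1 and 3 differ by a factor $O(\log m\cdot\log(N/\mathrm{opt}))$. Closing that gap remains open.

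On a finite domain, a threshold unit is a difference of two ReLUs and a limit of steep sigmoids. So Theorem 1 extends to sigmoid networks of the same width and to ReLU networks of twice the width. Our lower bounds do not cover sigmoid units with unrestricted precision. Finally, the network in Theorem 1 is built from the parameters of the source, and it would be interesting to know whether ordinary training finds one that is comparably narrow.
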